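# Stochastic Gradients for Statistical Inverse Problems: A Short Proof of the Excess Risk Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Fonseca and Saporito bounded the expected excess risk of averaged Stochastic Gradient Descent (SGD) for linear Statistical Inverse Problems (SIP). We derive their bound, with the same constants, from one telescoping sum. The argument needs no derivative of the risk, no martingale term and no summation by parts. The original proof uses conditions that are missing from the statement of the theorem. We state these conditions, weaken the one on the iterates, and show by two examples that the statement is false without them.

## 1 Introduction

In a statistical inverse problem, one estimates a function $f^\circ$ from noisy values of $A[f^\circ]$ at random points, where $A$ is a known operator. Inverting $A$ is usually unstable. Fonseca and Saporito [6] avoid the inversion by taking one gradient step per observation and averaging the iterates. Their main result, Theorem 4.9 of [6], bounds the expected excess risk after $n$ steps of sizes $\alpha_1,\dots,\alpha_n$ by

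$$\frac{D^2}{2n\alpha_n}+\frac Mn\sum_{i=1}^n\alpha_i ,$$

where $D$ is the diameter of the parameter class and $M$ controls the second moment of the gradients. This note gives a shorter proof.

The rest of this section describes the simplification and its relation to earlier work. Section 2 fixes the notation and Section 3 recalls two examples. Section 4 contains the assumptions, the algorithm and the theorem, which is proved in Appendix A. Section 5, which the proof does not use, explains why the original statement must be amended.

### 1.1 Contribution

The usual analysis follows the squared distance from the iterate $\hat g_i$ to $f^\circ$. We follow the amount by which it falls short of $D^2$:

$$V_i=\frac{D^2-\mathbb E\|\hat g_i-f^\circ\|^2}{2\alpha_i}.$$

A gradient step raises this potential by at least the current excess risk minus $M\alpha_i$. Lowering the step size can only raise it further, so a varying step size creates no error term. The potential starts nonnegative and ends at most $D^2/(2\alpha_n)$, which gives the bound.

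The proof in [6] differentiates the risk by a second-order Taylor expansion, writes the gradient through a conditional expectation, and proves that the update is unbiased. It then estimates three sums, one of them by summation by parts and one by the tower property. From that proof we keep only the expansion of a square, the second-moment estimate and convexity. We need neither its $C^2$ hypothesis nor its integrability condition on the Hessian.

We also bound the average of $\hat g_1,\dots,\hat g_n$, which is what the algorithm returns. The sum estimated in [6] runs over $\hat g_0,\dots,\hat g_{n-1}$.

### 1.2 Literature Review

The shortest earlier route we know combines Zinkevich's regret bound [10] with online-to-batch conversion [3]. See [8, Chapters 2 and 3], or [5, Section 3.4] for a direct stochastic version. We borrow from this route the idea of applying convexity to the loss of a single observation. The route handles decreasing steps by summation by parts, and it too bounds the average taken before the updates.

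The closest proof in form is that of Bansal and Gupta [1, Theorem 2.1], who use the potential $\|\hat g_i-f^\circ\|^2/(2\alpha)$ for a constant step $\alpha$. With varying steps, this potential leaves the terms $\frac12(\alpha_{i+1}^{-1}-\alpha_i^{-1})\|\hat g_i-f^\circ\|^2$, which must be bounded and summed separately. Our saving over these textbook proofs is that this second sum never appears. The shift by $D^2$ that removes it is an elementary rearrangement. We know no reference for it, but it may be folklore.

Viewing a SIP as prediction with a feature map is due to De Vito, Rosasco and Caponnetto [4] and to Blanchard and Mücke [2]. Lemma 4.3 recovers that view from the assumptions of [6].

Ou and Wang [9, Section 3.4] showed that averaged SGD without projection can lose a logarithmic factor on smooth convex problems. Section 5.1 exhibits the same effect in a SIP. For the classical analysis with projection, see [7].

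## 2 Problem Formulation

Let $\mathbb H$ be a real Hilbert space of functions from a set $\mathbb W$ to $\mathbb R^k$, with norm $\|\cdot\|$. In the proof given in [6], this space is $L^2(\mathbb W)$. Let $X$ be a random input in $\mathbb X$, and let $L^2(\mathbb X)$ consist of the maps $h:\mathbb X\to\mathbb R^d$ with $\mathbb E|h(X)|^2<\infty$, where $|\cdot|$ is the Euclidean norm.

Given $A:\mathbb H\to L^2(\mathbb X)$, we observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of a pair $(X,Y)$ with

$$Y=A[f^\circ](X)+\epsilon .$$

Here $\epsilon$ is centered and $f^\circ$ lies in a class $\mathcal F\subset\mathbb H$. For a loss $\ell:\mathbb R^d\times\mathbb R^d\to\mathbb R_+$, the risk is

$$\mathcal R_A(f)=\mathbb E\big[\ell(Y,A[f](X))\big].$$

We write $\partial_2\ell$ for the gradient in the second argument. All maps, including $(f,x)\mapsto A[f](x)$, are taken to be jointly measurable. Maps into $\mathbb H$ are strongly measurable, and their expectations are Bochner integrals.

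## 3 Examples: motivation

Take $d=k=1$ and $\mathbb H=L^2(\mathbb W,\mu)$.

**Deconvolution.** Here $A[f](x)=\int K(x-w)f(w)\,d\mu(w)$ for a known kernel $K$. This is the inner product of $f$ with $K(x-\cdot)$.

**Functional Linear Regression.** Here the input is a curve and $A[f](x)=\int_0^T x(s)f(s)\,ds$. This is the inner product of $f$ with $x$.

In both cases $A[f](x)$ is a linear prediction from a feature that depends on $x$. Lemma 4.3 shows that this is always so under the assumptions below. We can therefore work with one observation at a time and never differentiate $\mathcal R_A$.

## 4 Theoretical Results and Algorithms

Our first set of assumptions is taken from the statement of the theorem in [6].

**Assumption 4.1.**

1. $A$ is linear and bounded.
2. $\ell$ is convex and differentiable in its second argument.
3. $f^\circ$ minimizes $\mathcal R_A$ over $\mathcal F$. The quantities $\mathcal R_A(f^\circ)$, $\mathbb E|Y|^2$ and $D=\operatorname{diam}\mathcal F$ are finite.
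4. There is a kernel $\Phi:\mathbb X\times\mathbb W\to\mathbb R^{k\times d}$ such that the maps $\Phi_x:\mathbb R^d\to\mathbb H$, $\Phi_xv=\Phi(x,\cdot)v$, satisfy $C=\sup_x\|\Phi_x\|^2<\infty$ and
$$A^*[h]=\mathbb E[\Phi_X\,h(X)]\qquad\text{for all }h\in L^2(\mathbb X).$$

The finiteness in item 3 is needed for the bound to be meaningful. In item 4, either the operator norm or the Hilbert–Schmidt norm may be used. The identity for the adjoint $A^*$ is written pointwise in [6] and is used there as an identity in $\mathbb H$. The two readings agree in both settings treated in that paper: in a reproducing kernel Hilbert space by continuity of evaluation, and in $L^2(\mathbb W,\mu)$ by Fubini's theorem.

The second set is used in the proof in [6, Appendix D] but is absent from the statement.

**Assumption 4.2.**

1. The step sizes are deterministic and $\alpha_1\ge\dots\ge\alpha_n>0$.
2. There is a constant $\kappa$ with $|\partial_2\ell(y,z)|^2\le2\kappa(|y|^2+|z|^2)$ for all $y,z$.
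3. The iterates of Algorithm 1 below satisfy $\mathbb E\|\hat g_i-f^\circ\|^2\le D^2$ and $\mathbb E\|\hat g_i\|^2\le D^2$ for $1\le i\le n$.

Item 1 is used in [6] to sum by parts. Item 2 is introduced there in a footnote, and a second footnote absorbs its constant into $C$. It holds with $\kappa=1$ for both losses of that paper, the squared loss $\frac12|y-z|^2$ and the logistic loss $\log(1+e^{-y\cdot z})$. As for item 3, the proof in [6] takes $\hat g_i\in\mathcal F$ and $\|\hat g_i\|\le D$ on every sample path. We ask only for the resulting bounds in mean square.

### 4.1 Preliminaries

**Lemma 4.3.** *Under Assumption 4.1, $A[f](X)=\Phi_X^*f$ almost surely, for every $f\in\mathbb H$. The same holds for a random $f$ independent of $X$.*

*Proof.* The map $h(x)=A[f](x)-\Phi_x^*f$ belongs to $L^2(\mathbb X)$, and

$$\mathbb E|h(X)|^2=\mathbb E\big\langle h(X),\,A[f](X)-\Phi_X^*f\big\rangle=\big\langle A^*[h]-\mathbb E[\Phi_Xh(X)],\,f\big\rangle=0 .$$

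The second claim follows by Fubini's theorem. ∎

### 4.2 The Algorithm

**Algorithm 1** (SGD-SIP, [6]). Start from $\hat g_0=f_0\in\mathbb H$. For $i=1,\dots,n$, set

$$u_i=\Phi_{X_i}\,\partial_2\ell\big(Y_i,A[\hat g_{i-1}](X_i)\big),\qquad \hat g_i=\hat g_{i-1}-\alpha_iu_i .$$

Return $\hat f_n=\frac1n\sum_{i=1}^n\hat g_i$.

### 4.3 Main Result

**Theorem 4.4.** *Let Assumptions 4.1 and 4.2 hold, and put $M=\kappa C\,(\mathbb E|Y|^2+\|A\|^2D^2)$. Then*

$$\mathbb E\Big[\mathcal R_A(\hat f_n)-\inf_{f\in\mathcal F}\mathcal R_A(f)\Big]\le\frac{D^2}{2n\alpha_n}+\frac Mn\sum_{i=1}^n\alpha_i .\tag{1}$$

The proof is in Appendix A. For $\kappa=1$, inequality (1) is exactly the one printed in [6]. For other losses it is that inequality under the convention of [6] that $C$ stands for $\kappa C$. With $\alpha_i=\eta/\sqrt i$, the right side is at most $(D^2/(2\eta)+2M\eta)/\sqrt n$.

**Remark 4.5.** Suppose that $\mathcal F$ is closed, convex and contains $0$, and that each iterate is projected onto $\mathcal F$. Then item 3 of Assumption 4.2 holds automatically. The proof is unchanged, because projection does not increase $\|\hat g_{i+1}-f^\circ\|$ and so preserves the first inequality in (4).

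**Remark 4.6.** The condition $\mathbb E\|\hat g_i\|^2\le D^2$ serves only to bound $\mathbb E|v|^2$ in (2), where $v=\partial_2\ell(Y,A[\hat g_i](X))$. It can be dropped for the logistic loss, since $|v|\le|Y|$.

It can also be dropped when $\mathbb E[\epsilon\mid X]=0$, in which case $\mathbb E|Y|^2=\mathbb E|A[f^\circ](X)|^2+\mathbb E|\epsilon|^2$. For the squared loss, $v=A[\hat g_i-f^\circ](X)-\epsilon$ then gives the same $M$. For any other loss, $\mathbb E|A[\hat g_i](X)|^2\le2\mathbb E|Y|^2+2\|A\|^2D^2$ gives (1) with $3\kappa$ in place of $\kappa$.

## 5 Counterexamples: role of the assumptions

Both examples below satisfy every hypothesis printed in Theorem 4.9 of [6] and violate its conclusion. Their losses are smooth with bounded second derivative.

### 5.1 The Bound on the Iterates

Without item 3 of Assumption 4.2, inequality (1) fails even up to a constant factor. This happens for the squared loss and the recommended steps $\alpha_i=\eta/\sqrt i$, with any fixed $\eta\in(0,1]$.

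Let $n$ be an even square and $m=4\sqrt n$. Let $\mathbb H=\mathbb R^m$, with standard basis $e_1,\dots,e_m$. Let $X$ be uniform on $\mathbb W=\{1,\dots,m\}$, and let $Y$ be an independent fair sign. Take

$$\Phi(x,w)=\mathbf 1_{\{x=w\}},\qquad A[f](X)=f(X),\qquad f_0=f^\circ=0,\qquad\mathcal F=\{f:\|f\|\le\tfrac12\}.$$

Then $C=D=\kappa=1$ and $\|A\|^2=1/m$, so the right side of (1) is at most $(1/(2\eta)+4\eta)/\sqrt n$. The excess risk of $f$ is $\|f\|^2/(2m)$.

The random vectors $\xi_j=Y_je_{X_j}$ are orthonormal for the inner product $\mathbb E\langle\cdot,\cdot\rangle$, and

$$\hat g_i=(I-\alpha_ie_{X_i}e_{X_i}^{\top})\,\hat g_{i-1}+\alpha_i\xi_i .$$

By independence, $\mathbb E\langle\hat g_i,\xi_j\rangle=0$ for $i<j$. For $i\ge j$, since $\sum_{t\le n}\alpha_t\le2\sqrt n=m/2$,

$$\mathbb E\langle\hat g_i,\xi_j\rangle=\alpha_j\prod_{t=j+1}^i\Big(1-\frac{\alpha_t}m\Big)\ge\frac{\alpha_j}2 .$$

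Hence $\mathbb E\langle\hat f_n,\xi_j\rangle\ge\alpha_j/4$ for $j\le n/2$. Bessel's inequality gives

$$\mathbb E\big[\mathcal R_A(\hat f_n)-\mathcal R_A(f^\circ)\big]\ge\frac1{2m}\sum_{j\le n/2}\frac{\alpha_j^2}{16}\ge\frac{\eta^2\log(n/2)}{128\sqrt n}.$$

For large $n$, this exceeds any fixed multiple of the right side of (1).

### 5.2 The Constant of the Loss

The factor $\kappa$ cannot be omitted from $M$, even when all iterates lie in $\mathcal F$ and $0\in\mathcal F$.

Take $\mathbb H=\mathbb R$, $A[f]\equiv f$, $\Phi\equiv1$, $Y=f^\circ=0$ and $\mathcal F=[-1,2]$. Choose $\psi$ with $\psi(0)=\psi'(0)=0$ such that $\psi''$ is smooth, positive and bounded, with integral $3$ over each of $[-1,0]$ and $[0,2]$. Then $\psi'(-1)=-3$ and $\psi'(2)=3$.

For even $n$, let $\ell(y,z)=n\,\psi(z-y)$, $\alpha_i=1/n$ and $f_0=2$. The iterates alternate between $-1$ and $2$. Thus $\hat f_n=\frac12$, and the excess risk $n\,\psi(\frac12)$ tends to infinity. Without $\kappa$, the right side of (1) would be $\frac92+\frac9n$.

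## 6 Conclusion

Under the conditions that its original proof uses, the excess risk bound of Fonseca and Saporito follows from the increments of one potential. The argument needs only first derivatives of the loss, applies to the average that the algorithm returns, and also covers the projected algorithm. Some control of the iterates and some dependence on the scale of the loss are both necessary.

## Appendix A. Proof of Theorem 4.4

*Proof.* Run the recursion once more, on an independent observation and with $\alpha_{n+1}=\alpha_n$. This does not change $\hat f_n$, and nothing is assumed about $\hat g_{n+1}$. Put

$$V_i=\frac{D^2-\mathbb E\|\hat g_i-f^\circ\|^2}{2\alpha_i},\qquad1\le i\le n+1 .$$

Fix $1\le i\le n$ and write $(X,Y)$ for observation $i+1$, which is independent of $\hat g_i$. Let $v=\partial_2\ell(Y,A[\hat g_i](X))$ and $u=u_{i+1}=\Phi_Xv$. By the bounds on $\Phi$, $\partial_2\ell$ and $\hat g_i$,

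$$\mathbb E\|u\|^2\le C\,\mathbb E|v|^2\le2\kappa C\big(\mathbb E|Y|^2+\|A\|^2\,\mathbb E\|\hat g_i\|^2\big)\le2M .\tag{2}$$

By Lemma 4.3 and the convexity of $\ell$, almost surely

$$\langle u,\hat g_i-f^\circ\rangle=\big\langle v,\,A[\hat g_i](X)-A[f^\circ](X)\big\rangle\ge\ell\big(Y,A[\hat g_i](X)\big)-\ell\big(Y,A[f^\circ](X)\big),\tag{3}$$

and the left side is integrable by Cauchy–Schwarz.

The numerator of $V_i$ is nonnegative, so replacing $\alpha_i$ by $\alpha_{i+1}\le\alpha_i$ in its denominator can only increase $V_i$. Together with (2) and (3), this gives

$$\begin{aligned}
V_{i+1}-V_i&\ge\frac{\mathbb E\|\hat g_i-f^\circ\|^2-\mathbb E\|\hat g_i-f^\circ-\alpha_{i+1}u\|^2}{2\alpha_{i+1}}\\
&=\mathbb E\langle u,\hat g_i-f^\circ\rangle-\frac{\alpha_{i+1}}2\,\mathbb E\|u\|^2\\
&\ge\mathbb E\,\mathcal R_A(\hat g_i)-\mathcal R_A(f^\circ)-M\alpha_i .
\end{aligned}\tag{4}$$

Sum over $i=1,\dots,n$. The left sides add up to $V_{n+1}-V_1\le D^2/(2\alpha_n)$. Since $A$ is linear and $\ell$ is convex, $\sum_{i=1}^n\mathcal R_A(\hat g_i)\ge n\,\mathcal R_A(\hat f_n)$. Dividing by $n$ gives (1). ∎
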